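# Communication Compression That Nearly Commutes with Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Without control variates, a server obtains the average of the clients' compressed updates, which is not the compression of their average. This discrepancy survives a perfect predictor in Compressed Aggregate Feedback (CAFe), and it can drive Distributed Compressed Gradient Descent (DCGD) uphill. We ask how small it can be for a compressor that, like Top-k or truncated SVD, reproduces very sparse inputs. For those two compressors, its worst case in high dimension is half the dispersion of the clients, for every $k$. We prove that the optimal factor is $(2\kappa+o(1))/\ln k$, where $\kappa=0.6627\ldots$ is the Laplace limit constant. A logarithmic taper of Kalton–Peck type attains it, and the lower bound covers randomized sparse, low-rank and $k$-bit compressors. We then show that the same quantity is the optimal dimension-free error floor of DCGD, and that the squared taper attains it.

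**Index Terms:** Distributed Learning, Biased Compression, Heterogeneity, Lower Bounds, Quasi-Linear Maps.

## 1. Introduction

Consider a server and $N$ clients that jointly minimize
$$f(x)=\frac1N\sum_{n=1}^N f_n(x),$$
where each client uploads through a compressor $\mathcal C$ and keeps no state. Ortega, Huang, Li and Jafarkhani [1] study two methods for this setting. In DCGD, the clients compress their gradients. In CAFe, they first subtract the previous aggregate. Both are proved to converge when $\omega B^2<1$, where $\omega$ is the relative squared compression error and $B$ measures gradient dissimilarity. For Top-k in dimension $d$, this requires $B^2<d/(d-k)$.

They also observe that CAFe with one client is the error feedback method EF21 [2], which needs no such condition. If $\mathcal C$ commuted with averaging, the same would hold for any number of clients. Linear compressors do commute, but they cannot adapt to where the input is large. This suggests a question:

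*How nearly can an adaptive compressor commute with averaging?*

We answer it with the exact leading constant. Suppose that messages have size $k$ and that inputs with $s$ equal nonzero magnitudes must be reproduced. In high dimension, the least possible discrepancy, relative to the dispersion of the clients, is asymptotic to
$$\frac{2\kappa}{\ln(k/s)},\qquad \kappa:=\max_{\theta>0}\frac{\theta}{\cosh\theta}=0.6627\ldots \tag{1}$$
Thus a deterministic compressor can make it vanish even though $k/d\to0$, but no compressor can make it vanish quickly. We also prove that (1) is the least error floor that DCGD can guarantee on the $s$ largest components of the gradient.

## 2. Related Work

DCGD with biased compression can diverge [3] or cycle [4] on heterogeneous data. The guarantees of [1] and its extension [5] exclude this by bounding each client's error separately. Linear compressors avoid the effect of heterogeneity [6]. Unbiased ones [7] avoid the bias, at a variance that grows with $d$ for a fixed message size [8]. Several analyses *assume* that the average of compressed vectors is close to the compressed or exact average [9–11]. To our knowledge, the best achievable constant in such a statement has not been determined.

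Our construction comes from Banach space theory. Kalton and Peck [12] showed that multiplying each $v_i$ by a Lipschitz function of $\ln(\|v\|/|v_i|)$ gives a nearly additive, nearly self-adjoint map, and Kalton [13] treated singular values. Theorem 1 is their estimate with an optimized constant, applied to a profile that produces sparse outputs. Logarithmic limits on the growth of nearly additive maps are also classical [12, 14]. Our contributions are the lower bound with the matching constant (Theorem 2) and both sides of the error floor (Theorems 3 and 4). The identity in Lemma 2 is a discrete form of the IMS localization formula [15].

## 3. Tapered Compression Overview

We treat vectors in $\mathbb R^d$ together with real matrices whose shorter side is $d$. The norm $\|\cdot\|$ is Euclidean or Frobenius, and a bar denotes an average over clients. Write
$$v=\sum_{i=1}^d\sigma_i(v)Z_i,\qquad \sigma_1(v)\ge\dots\ge\sigma_d(v)\ge0 .$$
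For vectors, the *magnitudes* $\sigma_i$ are the absolute entries and the $Z_i$ are signed coordinate vectors. For matrices, this is the SVD. The operator $\mathrm{Top}_k$ keeps the first $k$ terms, and $\|v\|_{(s)}:=\|\mathrm{Top}_s(v)\|$. In particular, $\|\cdot\|_{(1)}$ is the maximum norm or the spectral norm.

A round with predictor $h^t$ and learning rate $\gamma$ computes
$$g^t=h^t+\overline{\mathcal C(\nabla f_n(x^t)-h^t)},\qquad x^{t+1}=x^t-\gamma g^t. \tag{2}$$
DCGD uses $h^t=0$, and CAFe uses $h^t=g^{t-1}$. Any randomness is drawn afresh in each round. In [1], inputs are scaled by $-\gamma$ before compression, which affects none of our statements.

**Definition 1.** A possibly random map $\mathcal C$ is an *$(s,k)$-compressor* if:

- **(C1)** Either all its outputs have at most $k$ nonzero magnitudes, or its output is always determined by $\|v\|$, a $k$-bit message, and shared randomness independent of $v$.
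- **(C2)** $\mathbb E\|\mathcal C(v)\|^2\le4\|v\|^2$ for all $v$.
- **(C3)** $\mathbb E\,\mathcal C(v)=v$ whenever $v$ has exactly $s$ nonzero magnitudes, all equal.

Every compression operator in the sense of [1] satisfies (C2). Condition (C3) is a weak form of adaptivity, and $\mathrm{Top}_k$ satisfies it for every $s\le k$.

**Definition 2.** The *averaging defect* $\beta(\mathcal C)$ is the least $\beta$ such that
$$\Big\|\overline{\mathbb E\,\mathcal C(a_n)}\Big\|\le\beta\,\Big(\overline{\|a_n\|^2}\Big)^{1/2}$$
for every finite family with $\bar a=0$.

This is the worst bias of (2), relative to the dispersion of the local gradients, when the predictor is perfect: $h^t=\nabla f(x^t)$.

**Definition 3.** For real $1\le m<k$, let $w(0)=0$ and
$$w(y)=\min\Big\{1,\max\Big\{0,\frac{\ln(ky^2)}{\ln(k/m)}\Big\}\Big\},\qquad \eta=\frac{2\kappa}{\ln(k/m)} .$$
The *tapered compressors* are given by $\mathcal T_r(0)=0$ and
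$$\mathcal T_r(v)=\sum_i w\Big(\frac{\sigma_i(v)}{\|v\|}\Big)^{r}\sigma_i(v)Z_i,\qquad r=1,2 .$$

Magnitudes of at least $\|v\|/\sqrt m$ pass unchanged, those of at most $\|v\|/\sqrt k$ are dropped, and the rest are attenuated. Fewer than $k$ terms survive, so $\mathcal T_r$ is an $(s,k)$-compressor for every $s\le m$.

If a parameter $\omega<1$ is required, one can use $(1-\varepsilon)\mathcal T_r+\varepsilon\,\mathrm{Top}_k$. It has at most $k$ terms and $\omega\le1-\varepsilon k/d$, and it differs from $\mathcal T_r$ by at most $\varepsilon\|v\|$.

## 4. Analysis

Let $\ell=\ln(k/s)$. Constants in $O(\cdot)$ and $\asymp$ are absolute, and statements that use them assume that $\ell$ exceeds an absolute constant. The convergence results use the following assumptions, the first two of which are those of [1].

**Assumption 1.** The function $f$ is $L$-smooth and bounded below by $f^\star$. We set $F_0=f(x^0)-f^\star$.

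**Assumption 2.** $\overline{\|\nabla f_n(x)\|^2}\le B^2\|\nabla f(x)\|^2$ for all $x$.

**Assumption 3.** $\overline{\|\nabla f_n(x)\|^2}\le G^2$ for all $x$.

We begin with a single round. All proofs are in Appendix A.

**Theorem 1.** *In every dimension, any $a_1,\dots,a_N$ satisfy*
$$\Big\|\overline{\mathcal T_1(a_n)}-\mathcal T_1(\bar a)\Big\|\le\eta\Big(\overline{\|a_n\|}+\|\bar a\|\Big).$$
*In particular, $m=s$ gives $\beta(\mathcal T_1)\le2\kappa/\ell$.*

**Corollary 1.** *Under Assumption 2, the CAFe aggregate $g^t$ computed with $\mathcal T_1$ differs from the single-client update $h^t+\mathcal T_1(\nabla f(x^t)-h^t)$ by at most*
$$\eta\Big(\sqrt{B^2-1}\,\|\nabla f(x^t)\|+2\|\nabla f(x^t)-h^t\|\Big).$$

With a perfect predictor, the argument of [1] has $\sqrt\omega$ in place of $\eta$. Under aggressive compression, $\sqrt\omega$ is close to one.

**Theorem 2.** *If $d\ge k\ell^3$, every $(s,k)$-compressor has*
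$$\beta(\mathcal C)\ge\big(1-O(\ell^{-1/2})\big)\frac{2\kappa}{\ell}.$$

For convergence, what matters is the component of the error along the gradient. The squared taper controls this component optimally.

**Theorem 3.** *Let $s\le m$ and $\eta'=\eta\sqrt{s/m}$. Run DCGD with $\mathcal T_2$ for $K$ rounds under Assumption 1.*

*(i) Under Assumption 3, every $\gamma>0$ gives*
$$\frac1K\sum_{t=0}^{K-1}\|\nabla f(x^t)\|_{(s)}\le(\eta+\eta')G+\sqrt{\frac{F_0}{\gamma K}+\frac{\gamma LG^2}{2}} .$$

*(ii) Under Assumption 2, suppose that $\|\nabla f(x^t)\|_{(s)}\ge\alpha\|\nabla f(x^t)\|$ along the iterates and that $(\eta+\eta')B<\alpha$. Put $\Delta=(\alpha-\eta'B)^2-\eta^2B^2$. Then $0<\gamma\le\Delta/(LB^2)$ gives*
$$\frac1K\sum_{t=0}^{K-1}\|\nabla f(x^t)\|^2\le\frac{2F_0}{\gamma K\Delta}.$$

Part (i) assumes nothing about the shape of the gradients. Part (ii) requires only the *global* gradient to be compressible, and it allows $B$ of order $\alpha\ln(k/s)$ in any dimension.

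**Theorem 4.** *Let $\mathcal C$ be any $(s,k)$-compressor, $d\ge k\ell^3$ and $N\ge\ell^6$. For all $\gamma,L,G>0$, there are convex $L$-smooth functions $f_n$ satisfying Assumptions 1 and 3, and a point $x^0$, with the following property. With probability at least $1/2$, DCGD has $f(x^t)\to\infty$ and*
$$\|\nabla f(x^t)\|_{(s)}\ge\big(1-O(\ell^{-1/2})\big)\frac{2\kappa}{\ell}\,G\qquad\text{for all }t .$$

Taking $m=s\ell$ and $\gamma\propto K^{-1/2}$ in Theorem 3(i) matches this bound as $K\to\infty$.

**Corollary 2.** *Under Assumptions 1 and 3, the least floor on $\|\nabla f\|_{(s)}$ that DCGD with an $(s,k)$-compressor can guarantee in all dimensions is*
$$\big(1+O(\ell^{-1/2})\big)\frac{2\kappa G}{\ln(k/s)} .$$
*Equivalently, as $\varepsilon\to0$, the least message size that gives a floor of $\varepsilon G$ is $k=s\,e^{(2\kappa+o(1))/\varepsilon}$.*

Additional variance helps very little. If the constant in (C2) is replaced by any $A\ge1$, the proofs of Theorems 2 and 4 hold with $Ak$ in place of $k$. The defect therefore decays only logarithmically until $A$ is within a polylogarithmic factor of $d/k$. At $A=d/k$, rescaled random sparsification of vectors has defect zero.

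The exponential cost in Corollary 2 comes from stepping along a plain average. Suppose that the clients use $\mathrm{Top}_k$. Their average $g$ satisfies $\|g-\nabla f\|_{(s)}\le e:=G\sqrt{s/k}$, so
$$\langle\mathrm{Top}_s(g),\nabla f\rangle\ge\|g\|_{(s)}\big(\|g\|_{(s)}-e\big).$$
This is positive once $\|\nabla f\|_{(s)}>2e$. A server that truncates the average thus secures descent above $\varepsilon G$ with $k=4s/\varepsilon^2$. Nonlinear steps at the server are already in use, for example in [16]. Theorem 4 shows that no $(s,k)$-compressor at the clients can replace them without exponentially longer messages.

## 5. Comparison with Top-k and SVD

We report no experiments. Two examples show that hard truncation does not improve with $k$. Placed on a diagonal, they apply to truncated SVD as well.

**Example 1.** If $d\ge2k$, then $\beta(\mathrm{Top}_k)=1/2$. The upper bound follows from $\|\mathrm{Top}_k(v)-v/2\|=\|v\|/2$.

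For the lower bound, let $\mathbf 1\in\mathbb R^k$ be the all-ones vector. Take $p$ copies each of $(\mathbf 1,-(1-1/p)\mathbf 1)$ and $(-(1-1/p)\mathbf 1,\mathbf 1)$, and one copy of $-(\mathbf 1,\mathbf 1)$. These sum to zero, while their compressed average tends to $(\mathbf 1,\mathbf 1)/2$ as $p\to\infty$. By comparison, $\beta(\mathcal T_1)<0.12$ for $m=1$ and $k=10^5$.

**Example 2.** Let $k\ge4s$ and $d\ge4k$. Four clients share the value $0.6/\sqrt s$ on $s$ coordinates. On four further blocks of $k-s$ coordinates, client $n$ has $-1/\sqrt{k-s}$ in block $n$ and $0.9/\sqrt{k-s}$ in the other three. Then $\|a_n\|<2$ and $\|\bar a\|_{(s)}=0.6$, but
$$\big\langle\overline{\mathrm{Top}_k(a_n)},\bar a\big\rangle=0.36-0.425<0 .$$
By Lemma 5 below, the floor of DCGD with $\mathrm{Top}_k$ is at least $0.3\,G$, however large $k$ is.

## 6. Conclusion

Adaptive compression can commute with averaging up to a defect of $(2\kappa+o(1))/\ln(k/s)$, and in high dimension no better. The same quantity is the optimal dimension-free error floor of DCGD. For CAFe, our results concern one round. Its recursion can accumulate the defect, and we do not claim Theorem 3 for it.

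## A. Proofs

### A.1 Upper bounds

Any two decompositions as in Section 3 satisfy
$$\sum_i|\langle Z_i,Z_j'\rangle|\le1,\qquad \sum_j|\langle Z_i,Z_j'\rangle|\le1. \tag{3}$$
This is immediate for vectors. For matrices, $\langle Z_i,Z'_j\rangle$ is the inner product of two left singular vectors times that of two right singular vectors. The Cauchy–Schwarz and Bessel inequalities then give (3).

**Lemma 1.** *For $x,y\ge0$:*

- (a) $xy\,|w(x)-w(y)|\le\eta\,(x^2+y^2)/2$;
- (b) $xy\,(w(x)-w(y))^2\le\eta^2(x+y)^2$;
- (c) $x(1-w(x))\le\eta/\sqrt m$.

*Proof.* We may assume $x,y>0$. Then $|w(x)-w(y)|\le(\eta/\kappa)|\ln(x/y)|$. Apply $|\theta|\le\kappa\cosh\theta$ with $\theta=\ln(x/y)$ to get (a), and with $\theta=\frac12\ln(x/y)$ to get (b).

For (c), take $y=m^{-1/2}$. The left side vanishes for $x\ge y$. For $x<y$, use $x\ln(y/x)\le y/e\le\kappa y$. ∎

**Proof of Theorem 1 and Corollary 1.** Let $v$ and $u$ have unit norm and magnitudes $v_i$ and $u_j$. Then
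$$\langle\mathcal T_1(v),u\rangle-\langle v,\mathcal T_1(u)\rangle=\sum_{i,j}\langle Z_i,Z_j'\rangle\,v_iu_j\big(w(v_i)-w(u_j)\big).$$
By Lemma 1(a) and (3), this is at most $\eta$ in absolute value. By homogeneity, it is at most $\eta\|v\|$ for arbitrary $v$.

Apply this to each $a_n$, average, and subtract the same expression for $\bar a$. The terms containing $\mathcal T_1(u)$ cancel. Maximizing over unit $u$ proves the theorem.

For the corollary, take $a_n=\nabla f_n-h^t$ and use $\overline{\|\nabla f_n-\nabla f\|^2}\le(B^2-1)\|\nabla f\|^2$. ∎

Theorem 3 rests on a scalar inequality and its extension to vectors and matrices.

**Lemma 2.** *Let $X$ be a finitely supported real random variable and $w=w(|X|)$. Then*
$$\mathbb E[X]\,\mathbb E[Xw^2]\ge(\mathbb E[Xw])^2-\eta^2\,\mathbb E[X^2].$$

*Proof.* With an independent copy $(X',w')$,
$$\mathbb E[X]\,\mathbb E[Xw^2]-(\mathbb E[Xw])^2=\tfrac12\,\mathbb E\big[XX'(w-w')^2\big].$$
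Only pairs of opposite signs contribute negatively, so we may assume $\pi:=\mathbb P(X>0)\in(0,1)$. On the event $X>0>X'$, Lemma 1(b) and Cauchy–Schwarz give
$$|XX'|(w-w')^2\le\eta^2(|X|+|X'|)^2\le\eta^2\Big(\frac{X^2}{1-\pi}+\frac{X'^2}{\pi}\Big).$$
By independence, the expectation of the last expression over this event is at most $\eta^2\mathbb E[X^2]$. The event $X'>0>X$ contributes equally. ∎

**Lemma 3.** *If $\overline{\|a_n\|}\le M$, then*
$$\big\langle\overline{\mathcal T_2(a_n)},\bar a\big\rangle\ge\big(\|\bar a\|_{(s)}-\eta'M\big)_+^2-\eta^2M^2 .$$

*Proof.* For $u\ge0$, define
$$\phi(u)=(u-\eta/\sqrt m)_+^2,\qquad H_u(x)=ux\,w(|x|)^2+\eta^2x^2 .$$
If $X$ is finitely supported with mean $u$, Lemmas 2 and 1(c) give $\mathbb E H_u(X)\ge(\mathbb E[Xw])^2\ge\phi(u)$. Hence the convex envelope of $H_u$ is at least $\phi(u)$ at $u$.

Since $H_u$ is bounded below, the envelope is finite and has a subgradient $\nu(u)$ at $u$. Thus $H_u(x)\ge\phi(u)+\nu(u)(x-u)$ for all real $x$. Using both $x$ and $-x$,
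$$|ux\,w(x)^2-\nu(u)x|\le\eta^2x^2+\big(\nu(u)u-\phi(u)\big),\qquad x\ge0. \tag{4}$$
Setting $x=0$ shows that the last bracket is nonnegative.

The claimed bound decreases in $M$, so assume $\overline{\|a_n\|}=M>0$. Let $V=a_n/\|a_n\|$ with probability $\|a_n\|/(NM)$. Then $U:=\mathbb EV=\bar a/M$ and $\mathbb E\,\mathcal T_2(V)=\overline{\mathcal T_2(a_n)}/M$.

Decompose $V=\sum v_iZ_i$ and $U=\sum u_jZ_j'$, and put $Y=\sum\nu(u_j)Z'_j$. By (3) and (4),
$$\begin{aligned}\langle\mathcal T_2(V),U\rangle-\langle V,Y\rangle&=\sum_{i,j}\langle Z_i,Z_j'\rangle\big(u_jv_iw(v_i)^2-\nu(u_j)v_i\big)\\&\ge-\eta^2-\sum_j\big(\nu(u_j)u_j-\phi(u_j)\big).\end{aligned}$$
Take expectations and use $\langle U,Y\rangle=\sum_j\nu(u_j)u_j$ to obtain
$$\langle\mathbb E\,\mathcal T_2(V),U\rangle\ge\sum_j\phi(u_j)-\eta^2 .$$
The triangle inequality in $\mathbb R^s$ gives $\sum_{j\le s}\phi(u_j)\ge(\|U\|_{(s)}-\eta')_+^2$. Multiplying by $M^2$ finishes the proof. ∎

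**Proof of Theorem 3.** Let $M_t\ge\overline{\|\nabla f_n(x^t)\|}$. Since $\|g^t\|\le M_t$, smoothness and Lemma 3 yield
$$f(x^{t+1})\le f(x^t)-\gamma\big(\|\nabla f(x^t)\|_{(s)}-\eta'M_t\big)_+^2+\gamma\Big(\eta^2+\frac{\gamma L}2\Big)M_t^2 .$$
For (i), take $M_t=G$ and sum over $t$:
$$\frac1K\sum_{t<K}\big(\|\nabla f(x^t)\|_{(s)}-\eta'G\big)_+^2\le\eta^2G^2+\frac{F_0}{\gamma K}+\frac{\gamma LG^2}2 .$$
Jensen's inequality and subadditivity of the square root give the claim.

For (ii), take $M_t=B\|\nabla f(x^t)\|$. Each round then decreases $f$ by at least $\frac{\gamma\Delta}2\|\nabla f(x^t)\|^2$, and we sum over $t$. ∎

### A.2 Lower bounds

Both lower bounds use rearrangements of one vector whose energy is spread evenly over many scales. The compressor must keep the coarsest scale and lose the finest. Each drop in its gain between adjacent scales produces a bias.

**Symmetrization.** In the matrix case, we use diagonal inputs and keep only the diagonal of each output. This does not increase norms, and it preserves inner products with diagonal matrices. We can therefore work in $\mathbb R^d$.

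For a uniformly random signed permutation $P$, set
$$\Gamma(v)=\mathbb E\big[P^{-1}\mathcal C(Pv)\big].$$
The map $\Gamma$ commutes with signed permutations and satisfies (C3). By convexity of the norm, $\beta(\Gamma)\le\beta(\mathcal C)$.

**The test vector.** Let $\theta_*$ attain the maximum in (1), and let $q=e^{2\theta_*}$. Define
$$p_j=s\lceil q^{2j}\rceil,\qquad p_j'=s\lceil q^{2j+1}\rceil,\qquad z_0=s^{-1/2},\qquad z_{j+1}=z_jp_j/p_j' .$$
The vector $v=v_H+v'$ consists of disjoint parts:

- The *head* $v_H$ has $s$ entries equal to $z_0$, so $\|v_H\|=1$.
- The remainder $v'$ has blocks $j=0,\dots,J-1$. Block $j$ has $p_j$ entries equal to $z_j$ and $p_j'$ entries equal to $-z_{j+1}$, so it sums to zero.

Take the largest $J$ for which $v$ has at most $k\ell^3$ nonzero entries.

Every signed permutation that fixes $v$ also fixes $\Gamma(v)$. Hence $\Gamma(v)$ vanishes off the support of $v$, and it multiplies all entries of magnitude $z_j$ by a common *gain* $\mu_j$. The same gains apply to every signed permutation of $v$. Put
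$$D_j=\frac{(p_jz_j)^2}{p_j+p_j'},\qquad W^2=\sum_{j<J}\frac1{D_j}.$$

**Lemma 4.** *We have $D_j\asymp1$, $\|v\|\asymp W\asymp\sqrt\ell$, and*
$$\|v\|\,W=\frac{\ell}{2\kappa}+O(\ln\ell),\qquad |\mu_J|=O(1/\ell).$$

*Proof.* Since $qp_j/p_j'=1+O(q^{-2j})$, we have $\sqrt s\,q^jz_j=c_0(1+O(q^{-2j}))$ for an absolute constant $c_0>0$. Up to errors $O(q^{-2j})$, block $j$ therefore has squared norm $c_0^2(1+1/q)$, and $D_j=c_0^2/(1+q)$. Summing over $j$ gives $\|v\|^2\asymp W^2\asymp J$ and
$$\|v\|W=J\,\frac{1+q}{\sqrt q}+O(1)=2J\cosh\theta_*+O(1).$$
The choice of $J$ gives $sq^{2J}\asymp k\ell^3$, so $J=\ell/(4\theta_*)+O(\ln\ell)$. This proves all claims but the last.

Let $v_J$ be the part of $v$ of magnitude $z_J$. It has $p'_{J-1}\asymp k\ell^3$ entries and norm $\asymp1$, so $z_J\asymp(k\ell^3)^{-1/2}$. Moreover,
$$\mu_J\|v_J\|^2=\mathbb E\langle\mathcal C(Pv),Pv_J\rangle. \tag{5}$$
If the output has at most $k$ nonzero magnitudes, their sum is at most $\sqrt k\,\|\mathcal C(Pv)\|$. By (C2), the absolute value of (5) is then at most $2z_J\sqrt k\,\|v\|$.

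For a $k$-bit message $Q$, condition on the shared randomness and on all of $P$ except the signs $\varepsilon_i$ of the nonzero entries of $Pv_J$. These signs are independent and uniform, and $\|Pv\|$ is constant. Pinsker's inequality and independence give
$$\sum_i\mathbb E\big(\mathbb E[\varepsilon_i\mid Q]\big)^2\le2\sum_iI(\varepsilon_i;Q)\le2I(\varepsilon;Q)\le2k\ln2 .$$
By Cauchy–Schwarz and (C2), the absolute value of (5) is at most $2z_J\sqrt{2k}\,\|v\|$.

In both cases, $|\mu_J|=O(z_J\sqrt{k\ell})=O(1/\ell)$. ∎

**The clients.** Fix $\xi\in[0,1]$ and $\epsilon_0,\dots,\epsilon_{J-1}\in[0,1]$. Form a random vector $V$ from $v$ by the following independent operations:

1. Multiply the head by a random sign of mean $\xi$.
2. In block $j$, multiply the $p_j$ positive entries by a random sign of mean $1-\epsilon_j$.
3. Permute each block uniformly.

Let $u_j$ be the indicator of block $j$, normalized to unit norm. Both $\mathbb EV$ and $\mathbb E\Gamma(V)$ are constant on each block. Computing the block sums gives
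$$\begin{aligned}\mathbb EV&=\xi v_H-\sum_{j<J}\epsilon_j\sqrt{D_j}\,u_j,\\ \mathbb E\Gamma(V)&=\mu_0\xi v_H+\sum_{j<J}(\mu_j-\mu_{j+1}-\epsilon_j\mu_j)\sqrt{D_j}\,u_j .\end{aligned}\tag{6}$$

**Proof of Theorem 2.** Write $\beta=\beta(\mathcal C)$, and take $\xi=0$ and all $\epsilon_j=0$. Then $V$ has mean zero and rational probabilities, so it describes a finite family of clients. By (6),
$$\sum_jD_j(\mu_j-\mu_{j+1})^2\le\beta^2\|v\|^2 .$$
Cauchy–Schwarz gives $\mu_0-\mu_J\le\beta\|v\|W$.

The four vectors $v_H+v'$, $v_H-v'$, $-v_H$, $-v_H$ also sum to zero. By (C3), their images under $\Gamma$ average to $(\mu_0-1)v_H/2$. Hence $1-\mu_0\le2\beta\|v\|$.

Adding the two bounds and applying Lemma 4,
$$1-O(1/\ell)\le\beta\,\|v\|(W+2)=\beta\Big(\frac\ell{2\kappa}+O(\sqrt\ell)\Big).\qquad∎$$

The next lemma turns one uphill configuration into a divergent run.

**Lemma 5.** *Suppose that $\overline{\|a_n\|^2}\le G^2$ and $\langle\overline{\mathbb E\,\mathcal C(a_n)},\bar a\rangle<0$. For all $\gamma,L>0$, there are convex $L$-smooth $f_n$ satisfying Assumptions 1 and 3, and a point $x^0$, such that with probability at least $1/2$ DCGD has $\nabla f(x^t)=\bar a$ for all $t$ and $f(x^t)\to\infty$.*

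*Proof.* Let $\psi'(y)=\min\{1,\max\{0,1+Ly/\|\bar a\|^2\}\}$, and set
$$f_n(x)=\langle a_n-\bar a,x\rangle+\psi(\langle\bar a,x\rangle).$$
These functions are convex and $L$-smooth, and $f=\psi(\langle\bar a,\cdot\rangle)$ is bounded below. Also,
$$\overline{\|\nabla f_n\|^2}=\overline{\|a_n-\bar a\|^2}+\psi'^2\|\bar a\|^2\le G^2 .$$
On the half-space $\langle\bar a,x\rangle\ge0$ we have $\nabla f_n=a_n$. While the iterates stay there, $\langle\bar a,x^t\rangle$ is a random walk with i.i.d. increments of positive mean. Such a walk tends to infinity almost surely, so its infimum is almost surely finite. Starting deep enough in the half-space keeps it there with probability at least $1/2$. For deterministic $\mathcal C$, the point $x^0=0$ suffices. ∎

**Proof of Theorem 4.** Replacing $\mathcal C$ by $\mathcal C(c\,\cdot)/c$ preserves Definition 1, so we may assume $G=\|v\|$. We first find a random vector $V$ with $\|V\|\le\|v\|$ such that
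$$\langle\mathbb E\Gamma(V),\mathbb EV\rangle\le-c_1\ell^{-3/2},\qquad\|\mathbb EV\|_{(s)}\ge\frac{1-O(\ell^{-1/2})}{W}, \tag{7}$$
where $c_1>0$ is absolute.

*Case $\mu_0<1/4$.* Let $V$ be uniform on $v_H+v'$, $v_H-v'$ and $-v_H$. Then $\mathbb EV=v_H/3$ and $\mathbb E\Gamma(V)=(2\mu_0-1)v_H/3$. So (7) holds for large $\ell$.

*Case $\mu_0\ge1/4$.* By Lemma 4, we can choose $\rho\asymp\ell^{-1/2}$ with $\rho<1$ and $\rho^2\mu_0\ge\mu_J$. Define
$$b_j=\sqrt{\max\{\mu_j,\rho^2\mu_0\}},\qquad\delta_j=(b_j-b_{j+1})_+,\qquad r_j=\delta_j-\frac{\delta_j^2}{2b_j}.$$
Then $b_0^2=\mu_0$, $b_J=\rho b_0$ and $\delta_j/2\le r_j\le\delta_j\le b_j$. Use the vector $V$ of (6) with $\epsilon_j=r_j/b_j$.

If $\delta_j=0$, then $\epsilon_j=0$. If $\delta_j>0$, then $\mu_j=b_j^2$ and
$$\mu_j-\mu_{j+1}\ge b_j^2-b_{j+1}^2=2b_jr_j .$$
In either case, $\epsilon_j(\mu_j-\mu_{j+1}-\epsilon_j\mu_j)\ge r_j^2$. So (6) gives
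$$\langle\mathbb E\Gamma(V),\mathbb EV\rangle\le\mu_0(\xi^2-S^2),\qquad S^2:=\frac1{\mu_0}\sum_jD_jr_j^2 . \tag{8}$$

To bound $S$ from below, note that $\sum_j\delta_j\ge(1-\rho)b_0$ and $\delta_j\le r_j+2r_j^2/(\rho b_0)$. Cauchy–Schwarz and $D_j\asymp1$ give
$$1-\rho\le SW+O(S^2/\rho).$$
If $SW<1$, then $S^2=O(1/\ell)$, and the last term is $O(\ell^{-1/2})$. Hence in all cases
$$S_0:=\min\{S,1/W\}\ge\big(1-O(\ell^{-1/2})\big)/W .$$
Choose $\xi=(1-\ell^{-1/2})S_0$, which lies in $[0,1]$. Then (8) is at most $-\frac14\ell^{-1/2}S_0^2$, and $\|\mathbb EV\|_{(s)}\ge\xi$. This proves (7).

*Passing to $N$ clients.* The inner product in (7) is the average over $P$ of $\langle\mathbb E\,\mathcal C(PV),\mathbb E\,PV\rangle$. Fix a $P$ for which this is at most $-c_1\ell^{-3/2}$, and draw $a_1,\dots,a_N$ independently from the law of $PV$. Write $\Phi(a)=\mathbb E\,\mathcal C(a)$, so that $\|\Phi(a)\|\le2\|a\|$ by (C2). Then
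$$\mathbb E\Big[\|\bar a-\mathbb E\,PV\|^2+\big\|\overline{\Phi(a_n)}-\mathbb E\,\Phi(PV)\big\|^2\Big]\le\frac{5\|v\|^2}N=O(\ell^{-5}).$$
Some realization therefore has both errors $O(\ell^{-5/2})$. Its inner product changes by $O(\ell^{-2})$ and so remains negative. It also satisfies
$$\frac{\|\bar a\|_{(s)}}{G}\ge\frac{1-O(\ell^{-1/2})}{\|v\|W}=\big(1-O(\ell^{-1/2})\big)\frac{2\kappa}\ell .$$
Lemma 5 completes the proof. ∎
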